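\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,enumerate}

\title[A greedy approach to optimal transport]
{A greedy approach to the saddle-point characterization of optimal transport plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AB}{{A\times B}}
\newcommand{\fog}{f\oplus g}
\newcommand{\Pmn}{P(\mu,\nu)}
\newcommand{\s}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\Fb}{\overline{\Phi}}
\newcommand{\Fs}{\Phi^*}
\newcommand{\Las}{\Lambda^*}
\newcommand{\Part}[1]{\par\medskip\noindent$\bullet$\ Proof of #1.}

\begin{document}

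\keywords{Optimal transport, Kantorovich duality, saddle-point, greedy sequence}
\subjclass[2020]{49Q22, 49N15, 28A35}

\begin{abstract}
We give a short proof of L\'eonard's characterization of the optimal
transport plans for a lower semicontinuous cost with values in
$[0,\infty]$. The Kantorovich dual equality is proved on the way: points
are picked one at a time, and expanding a square shows that their
empirical measures accumulate at an optimal plan. We also obtain
L\'eonard's sufficient condition of optimality and, after correcting a
constant, his necessary condition.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The central result of C.~L\'eonard's paper \cite{Leo11}, its Theorem 4.6,
characterizes the optimal plans by a saddle-point property when the cost
may be infinite. We reprove it in full, under the same hypotheses, as
Theorem \ref{thm-main}. The two explicit optimality conditions which
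accompany it are Theorems \ref{thm-suff} and \ref{thm-nec} below. Besides
basic integration theory, the proofs only use the portmanteau theorem,
Prokhorov's theorem and the separation of a point from a closed convex
subset of $\R^n$.

\subsection*{The transport problem and its dual}

Throughout, $\mu$ and $\nu$ are Borel probability measures on Polish
spaces $A$ and $B$, and $c:\AB\to[0,\infty]$ is lower semicontinuous. A
\emph{plan} is a Borel probability measure on $\AB$ with marginals $\mu$
and $\nu$. Writing $\Pmn$ for the set of plans, we consider
\begin{equation}\label{MK}
 \textsl{minimize } \int c\,d\pi \textsl{ over } \pi\in\Pmn. \tag{MK}
\end{equation}
A plan is \emph{finite} if its cost is finite, and \emph{optimal} if it is
a finite minimizer. Let $C_A$, $C_B$, $C_{AB}$ be the spaces of bounded
continuous functions on $A$, $B$, $\AB$, and put $\fog(a,b)=f(a)+g(b)$.
The dual problem is
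\begin{equation}\label{K}
 \textsl{maximize } \int f\,d\mu+\int g\,d\nu \textsl{ over }
 f\in C_A,\ g\in C_B,\ \fog\le c. \tag{K}
\end{equation}
Integrating the constraint against a plan gives
$\sup\eqref{K}\le\inf\eqref{MK}$. The \emph{dual equality} asserts that
these two values are equal.

The usual optimality criteria break down for infinite-valued costs. A
$c$-cyclically monotone plan need not be optimal \cite{AP03}, and an
optimal plan $\pi$ need not admit measurable $f,g$ with $\fog\le c$
everywhere and $\fog=c$, $\pi$-a.e.\ \cite{BGMS09}. For this reason
\cite{Leo11} replaces $(f,g)$ by a linear form on a large space. Another
generalized maximizer, for Borel costs, is built in \cite{BLS12}.

The proofs of \cite{Leo11} rely on the abstract duality theory of
\cite{Leo10} and on the identification of certain linear forms with
measures. The necessary condition also uses $\Gamma$-convergence,
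Ekeland's principle and a decomposition into regular and singular parts.

Short proofs of the dual equality alone are known. D.~A.~Edwards
\cite{Edw10} treats bounded continuous costs with the Hahn--Banach theorem
and then approximates the cost. G.~Savar\'e and G.~E.~Sodini \cite{SS22}
apply the Fenchel--Moreau theorem on a space of measures. Both papers cover
completely regular spaces, which we do not. J.~Korman, R.~J.~McCann and
C.~Seis \cite{KMSa} avoid Hahn--Banach by penalizing the marginal
constraints quadratically. They treat a capacity-constrained problem, from
which the dual equality is derived in \cite{KMSb} for continuous costs and
densities on compact Euclidean sets. Their approach is the closest to
ours.

\subsection*{The aim of this paper}

We want to reach the results of \cite{Leo11} without any duality theory in
infinite dimensions.
\begin{enumerate}[-]
 \item The dual equality and the existence of an optimal plan (Theorem
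 \ref{thm-dual}) come together from one recursion, which is run directly
 on the given spaces and cost. It involves no separation or minimax
 theorem, no representation of linear forms, no auxiliary minimization
 problem and no $c$-conjugates.
 \item The characterization (Theorem \ref{thm-main}) follows because the
 value of the extended dual problem lies between $\sup\eqref{K}$ and
 $\inf\eqref{MK}$.
 \item The sufficient condition follows from a truncation, and the
 necessary condition from Markov's inequality.
\end{enumerate}
The recursion is borrowed from other fields. Choosing each new vector so as
to control a running sum is the idea of Blackwell's approachability theorem
\cite{Bla56} and of kernel herding \cite{CWS10}. Adding a cost to the
increment of the squared norm is the drift-plus-penalty method
\cite{Nee10}. We do not know of an earlier use of it to prove the dual
equality.

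Here is the sufficient condition, \cite[Theorem 1.13]{Leo11}. A function is
called $\mu$-measurable if it agrees with a Borel function outside a
$\mu$-null set.

\begin{theorem}\label{thm-suff}
Let $f:A\to[-\infty,\infty)$ be $\mu$-measurable and
$g:B\to[-\infty,\infty)$ be $\nu$-measurable. Suppose that $\fog\le c$,
$\gamma$-a.e., for every finite plan $\gamma$. Then every finite plan $\pi$
such that $\fog=c$, $\pi$-a.e., is optimal.
\end{theorem}

The necessary condition takes the following form.

\begin{theorem}\label{thm-nec}
Let $\pi$ be an optimal plan and $\epsilon>0$. One can find $u\in C_A$,
$v\in C_B$, a bounded Borel function $\varphi$, a Borel set $D\subset\AB$
and a constant $k\ge0$ with these properties:
\begin{enumerate}
 \item $\varphi=c$ outside $D$;
 \item $\int_D(1+c)\,d\pi\le\epsilon$;
 \item $-k\le\varphi\le c$ everywhere;
 \item $-k\le u\oplus v\le c$ everywhere;
 \item $\|\varphi-u\oplus v\|_{L_1(\pi+p)}\le\epsilon$ for every
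 probability measure $p$ on $\AB$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 1.15]{Leo11}, one measure $p$ of finite cost is fixed in
advance, and (1) and (3) only hold almost everywhere. In these respects
Theorem \ref{thm-nec} is stronger. On the other hand, the lower bound in
(3) and (4) is stated there as $-c/\epsilon$, and it is quoted in this form
in \cite[Theorem 2.2]{BLS12}. \emph{We do not prove that version, because
it is false}: Subsection \ref{sec-ctex} gives a counterexample with a
continuous finite cost $c\ge1$. The argument of \cite{Leo11} assumes
$c\ge1$ and arrives at the bound $-kc$ for some large $k$. Since
$-kc\le-k$, Theorem \ref{thm-nec} contains this conclusion.

\subsection*{Notation and standard facts}

The inner product and the norm of the sequence space $\ell^2$ are written
$s\cdot s'$ and $|s|$. On a Polish space with metric $d$ we use the
following facts; see \cite[Theorems 2.1, 5.1 and 5.2]{Bil99} for the first
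two.
\begin{enumerate}[-]
 \item \emph{Portmanteau.} Probability measures $\rho_n$ converge weakly
 to a probability measure $\rho$ if and only if
 $\liminf_n\rho_n(O)\ge\rho(O)$ for all open $O$.
 \item \emph{Prokhorov.} A family of probability measures is weakly
 relatively compact if and only if it is tight.
 \item The cost $c$ is the increasing limit of the bounded continuous
 functions $c_m(z)=m\wedge\inf_y\{c(y)+m\,d(y,z)\}$. In particular,
 $\gamma\mapsto\int c\,d\gamma$ is weakly lower semicontinuous.
\end{enumerate}

\section{The dual equality and the existence of optimal plans}

\begin{theorem}\label{thm-dual}
We have $\inf\eqref{MK}=\sup\eqref{K}\in[0,\infty]$. If this value is
finite, an optimal plan exists.
\end{theorem}

\subsection{The test functions}

As is well known, there is a sequence $(f_j)_{j\ge1}$ in $C_A$ such that
probability measures $\mu_n$ converge weakly to $\mu$ as soon as
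$\int f_j\,d\mu_n\to\int f_j\,d\mu$ for all $j$. Indeed, take the functions
$1\wedge m\,d(\cdot,A\setminus G)$, with $m\ge1$ an integer and $G$ a finite
union of sets from a countable base. The indicator of any open set is an
increasing limit of such functions, so the portmanteau theorem applies.

Choose $(g_j)_{j\ge1}$ in $C_B$ in the same way. After centering and
rescaling, $\int f_j\,d\mu=\int g_j\,d\nu=0$ and $|f_j|,|g_j|\le2^{-j}$. Put
\[
 H(a,b)=\big(f_1(a),g_1(b),f_2(a),g_2(b),\dots\big)\in\ell^2 .
\]
Then $|H|\le1$. For each $s\in\ell^2$, by uniform convergence,
$s\cdot H=\fog$ for some $f\in C_A$ and $g\in C_B$ with
$\int f\,d\mu=\int g\,d\nu=0$.

\subsection{The greedy sequence}

\begin{proof}[Proof of Theorem \ref{thm-dual}]
We may assume that $\kappa:=\sup\eqref{K}$ is finite, and we must find a
plan of cost at most $\kappa$.

For all $s\in\ell^2$ and $t>\kappa$, some point $z\in\AB$ satisfies
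$c(z)+s\cdot H(z)<t$. Otherwise $t-s\cdot H$ would be admissible for
\eqref{K}, with value $t>\kappa$. Starting from $s_0=0$, we can therefore
choose $z_1,z_2,\dots$ successively so that
\[
 c(z_n)+\frac{2}{\sqrt n}\,s_{n-1}\cdot H(z_n)<\kappa+\frac1{\sqrt n},
 \qquad s_n:=s_{n-1}+H(z_n).
\]
Since $|s_n|^2\le|s_{n-1}|^2+2s_{n-1}\cdot H(z_n)+1$, we get
\[
 c(z_n)+\frac{|s_n|^2-|s_{n-1}|^2}{\sqrt n}\le\kappa+\frac2{\sqrt n}.
\]
Sum over $n\le N$. For $1\le n<N$, the term $|s_n|^2$ appears with the
positive coefficient $n^{-1/2}-(n+1)^{-1/2}$ and can be dropped. Also
$\sum_{n\le N}n^{-1/2}\le2\sqrt N$. Dividing by $N$, we see that the
empirical measure $\gamma_N=\frac1N\sum_{n\le N}\delta_{z_n}$, for which
$\int H\,d\gamma_N=s_N/N$, satisfies
\begin{equation}\label{eq-key}
 \int c\,d\gamma_N+\sqrt N\,\Big|\int H\,d\gamma_N\Big|^2
 \le\kappa+\frac4{\sqrt N}.
\end{equation}
As $c\ge0$, this forces $\int H\,d\gamma_N\to0$. Hence the marginals of
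$\gamma_N$ converge weakly to $\mu$ and $\nu$. They are therefore tight, and
so is $(\gamma_N)$. A subsequence converges weakly to some $\pi\in\Pmn$, and
$\int c\,d\pi\le\kappa$ by \eqref{eq-key} and lower semicontinuity.
\end{proof}

\section{The abstract characterization of optimality}

\subsection{The spaces and functions}

We recall the objects of \cite{Leo11} which enter the statement. As in that
paper, they are defined under the normalization $c\ge1$, which we adopt in
this section only. Adding $1$ to the cost does not change the optimal
plans. Let $\s=\{c<\infty\}$.
\begin{enumerate}[-]
 \item $\UU$ is the space of restrictions to $\s$ of the functions of
 $C_{AB}$, with the norm $\|u\|_c=\sup_\s|u|/c$. Its subspace $\YY$
 consists of the restrictions of the sums $\fog$, $f\in C_A$, $g\in C_B$.
 \item $\LL$ and $\XX$ are the topological duals of $\UU$ and $\YY$, or
 equivalently of their completions. The marginal map $T:\LL\to\XX$ is the
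 restriction to $\YY$.
 \item $\LL^*\supset\UU$ and $\XX^*\supset\YY$ are the algebraic duals of
 $\LL$ and $\XX$. For $\omega\in\XX^*$ we put $T^*\omega=\omega\circ T$.
 This element of $\LL^*$ is written $\omega_A\oplus\omega_B$ in
 \cite{Leo11}. Note that $T^*y=y$ for $y\in\YY$.
 \item $\Gamma=\{u\in\UU;\ u\le c\}$, and $\Gb$ is its
 $\sigma(\LL^*,\LL)$-closure.
\end{enumerate}
For $\ell\in\LL$, $x\in\XX$ and $\eta\in\LL^*$, set
\begin{gather*}
 \Fs(\ell)=\sup_{u\in\Gamma}\langle u,\ell\rangle,\qquad
 \Las(x)=\sup_{y\in\Gamma\cap\YY}\langle y,x\rangle,\\
 \Fb(\eta)=\sup_{\ell\in\LL}\{\langle\eta,\ell\rangle-\Fs(\ell)\}.
\end{gather*}
We write $\xi\in\partial F(x)$ if $F(x')\ge F(x)+\langle\xi,x'-x\rangle$ for
all $x'$. The subgradients of $\Fs$, $\Las$ and $\Fb$ are taken in $\LL^*$,
$\XX^*$ and $\LL$ respectively.

The pair $(\mu,\nu)$ belongs to $\XX$ when
$\fog\mapsto\int f\,d\mu+\int g\,d\nu$ is a well-defined continuous form on
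$\YY$. In that case $\Las(\mu,\nu)=\sup\eqref{K}$, and the extended dual
problem is
\begin{equation}\label{Kb}
 \textsl{maximize } \langle\omega,(\mu,\nu)\rangle \textsl{ over }
 \omega\in\XX^*,\ T^*\omega\in\Gb. \tag{$\overline{\mathrm K}$}
\end{equation}
A finite plan $\pi$ is carried by $\s$ and
$|\int u\,d\pi|\le\|u\|_c\int c\,d\pi$ for $u\in\UU$. Thus
\begin{equation}\label{eq-plan}
 \pi\in\LL,\qquad T\pi=(\mu,\nu)\in\XX,\qquad \Fs(\pi)=\int c\,d\pi,
\end{equation}
where the last identity follows by testing with $c_m\uparrow c$.

\subsection{Statement and proof}

\begin{theorem}[{\cite[Theorem 4.6]{Leo11}}]\label{thm-main}\
\begin{enumerate}
 \item Let $\pi$ be a finite plan and $\omega\in\XX^*$. Then $\pi$ solves
 \eqref{MK} and $\omega$ solves \eqref{Kb} if and only if
 \begin{equation}\label{eq-saddle}
  T^*\omega\in\Gb\qquad\text{and}\qquad
  \langle\omega,(\mu,\nu)\rangle=\int c\,d\pi.
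 \end{equation}
 \item If $(\mu,\nu)\in\XX$ and $\partial\Las(\mu,\nu)\ne\emptyset$, such a
 pair of solutions exists.
 \item For a finite plan $\pi$ and $\eta=T^*\omega$, each of the conditions
 \[
  \pi\in\partial\Fb(\eta),\qquad \eta\in\partial\Fs(\pi),\qquad
  \Fs(\pi)+\Fb(\eta)=\langle\eta,\pi\rangle
 \]
 is equivalent to \eqref{eq-saddle}.
\end{enumerate}
\end{theorem}

We need two textbook properties of support functions.

\begin{lemma}\label{lem-support}\
\begin{enumerate}[(a)]
 \item $\Gb=\{\eta\in\LL^*;\ \eta\le\Fs\text{ on }\LL\}$. Hence $\Fb$ is $0$
 on $\Gb$ and $+\infty$ elsewhere.
 \item Let $F$ be $\Fs$ or $\Las$. Then $\xi\in\partial F(x)$ if and only
 if $\xi\le F$ and $\langle\xi,x\rangle=F(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set on the right is closed and contains $\Gamma$, hence $\Gb$. If
$\eta\notin\Gb$, there are $\ell_1,\dots,\ell_n\in\LL$ such that the point
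$(\langle\eta,\ell_i\rangle)_i$ is outside the closure of the convex set
$\{(\langle u,\ell_i\rangle)_i;\ u\in\Gamma\}$. A separating hyperplane in
$\R^n$ gives a linear combination $\ell$ of the $\ell_i$ with
$\langle\eta,\ell\rangle>\Fs(\ell)$. The formula for $\Fb$ follows by
positive homogeneity.

(b) Taking $x'=0$ and $x'=2x$ in the subgradient inequality gives
$F(x)=\langle\xi,x\rangle$. Given this identity, the inequality reads
$\xi\le F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]\
\Part{(1)} If $\omega'$ is admissible for \eqref{Kb} and $\gamma$ is a
finite plan, then \eqref{eq-plan} and Lemma \ref{lem-support}-a give
\[
 \langle\omega',(\mu,\nu)\rangle=\langle T^*\omega',\gamma\rangle
 \le\Fs(\gamma)=\int c\,d\gamma.
\]
Any $\fog$ which is admissible for \eqref{K} is admissible for \eqref{Kb},
with the same value. So
$\sup\eqref{K}\le\sup\eqref{Kb}\le\inf\eqref{MK}$, and the three numbers
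are equal by Theorem \ref{thm-dual}. An admissible pair $(\pi,\omega)$ thus
solves both problems exactly when its two values agree. This is
\eqref{eq-saddle}.

\Part{(2)} Let $\omega\in\partial\Las(\mu,\nu)$. By Lemma
\ref{lem-support}-b, $\omega\le\Las$ and
$\sup\eqref{K}=\langle\omega,(\mu,\nu)\rangle<\infty$. Theorem
\ref{thm-dual} provides a plan $\pi$ with this cost. For all $\ell\in\LL$,
\[
 \langle T^*\omega,\ell\rangle=\langle\omega,T\ell\rangle
 \le\Las(T\ell)\le\Fs(\ell).
\]
Hence $T^*\omega\in\Gb$, and $(\pi,\omega)$ satisfies \eqref{eq-saddle}.

\Part{(3)} By \eqref{eq-plan}, condition \eqref{eq-saddle} says that
$\eta\in\Gb$ and $\langle\eta,\pi\rangle=\Fs(\pi)$. By Lemma
\ref{lem-support}, the second and third conditions say the same. The first
one says that $\eta$ belongs to $\Gb$ and maximizes
$\langle\cdot,\pi\rangle$ on this set. As the supremum of
$\langle\cdot,\pi\rangle$ on $\Gb$ is $\Fs(\pi)$, this is again the same
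statement.
\end{proof}

\section{The sufficient condition of optimality}

The truncation below is the one used by W.~Schachermayer and J.~Teichmann
\cite{ST09} when $\fog\le c$ holds everywhere; see also
\cite[Lemma 1.1]{BS11}. It works equally well under the weaker hypothesis.

\begin{proof}[Proof of Theorem \ref{thm-suff}]
Since $\fog=c\in[0,\infty)$, $\pi$-a.e., the functions $f$ and $g$ are finite
$\mu$-a.e.\ and $\nu$-a.e. Modifying them on null sets changes $\fog$ only
on a set which is null for every plan. So we may take them Borel and
real-valued.

The map $\tau_n(t)=(-n)\vee(t\wedge n)$ is odd, nondecreasing and
$1$-Lipschitz. Hence $\tau_n(t)+\tau_n(t')=\tau_n(t)-\tau_n(-t')$ lies
between $0$ and $t+t'$. Put $w_n=\tau_n(f)\oplus\tau_n(g)$ and let $\gamma$
be a finite plan. Then $w_n\le(\fog)^+\le c$, $\gamma$-a.e., and
$0\le w_n\to c$, $\pi$-a.e. As $\tau_n(f)$ and $\tau_n(g)$ are bounded,
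$w_n$ has the same integral under all plans. By Fatou's lemma,
\[
 \int c\,d\pi\le\liminf_n\int w_n\,d\pi=\liminf_n\int w_n\,d\gamma
 \le\int c\,d\gamma. \qedhere
\]
\end{proof}

\section{The necessary condition of optimality}

\subsection{Proof of the condition}

It is observed in \cite[Subsection 6.1]{Leo11} that a maximizing sequence of
\eqref{K} converges to $c$ in $L_1(\pi)$ when $\pi$ is optimal. This
observation turns out to be enough.

\begin{proof}[Proof of Theorem \ref{thm-nec}]
Since $1+c\in L_1(\pi)$, there is $\delta\in(0,1]$ such that
$\int_E(1+c)\,d\pi\le\epsilon$ whenever $\pi(E)\le\delta$. Theorem
\ref{thm-dual} gives $u\in C_A$ and $v\in C_B$ with
\[
 r:=c-u\oplus v\ge0,\qquad \int r\,d\pi\le\delta\epsilon/2.
\]
Define
\[
 D=\{r>\epsilon/2\},\qquad k=\sup|u\oplus v|,\qquad
 \varphi=\begin{cases}u\oplus v&\text{on }D,\\ c&\text{outside }D.\end{cases}
\]
Markov's inequality gives $\pi(D)\le\delta$, whence (2). The other
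properties hold because $u\oplus v\le\varphi\le c$ and
$\varphi-u\oplus v\le\epsilon/2$ everywhere.
\end{proof}

\begin{remark}
The construction also gives $\int(c-\varphi)\,d\pi\le\epsilon$. With this
item added, the condition characterizes the optimal plans among the finite
ones. Indeed, (4) and (5) then yield
$\int c\,d\pi\le\sup\eqref{K}+2\epsilon$ for every $\epsilon>0$.
\end{remark}

\subsection{A counterexample}\label{sec-ctex}

We show that the lower bound in Theorem \ref{thm-nec} cannot be taken to be
$-c/\epsilon$. Let
\[
 A=B=[0,\infty),\qquad c(a,b)=1+ab,\qquad \mu=\delta_1,
\]
and define $\nu$ by $\nu((t,\infty))=t^{-3/2}$ for $t\ge1$. The only plan is
$\pi=\delta_1\otimes\nu$. Its cost is $4$, so it is optimal.

Suppose that $w=u\oplus v$ satisfies $-kc\le w\le c$ everywhere, with
$k\ge0$. Suppose also that (1) holds $\pi$-a.e., that (2) holds, and that
(5) holds for some $p$. Since $c=1$ on both axes,
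\[
 w(1,b)=w(1,0)+w(0,b)-w(0,0)\le2+k.
\]
On $\{1\}\times B$, the function $(b-1-k)^+$ is therefore at most $c-w$. It
is also at most $1+c$. Consequently
\[
 \frac{2}{\sqrt{1+k}}=\int(b-1-k)^+\,\nu(db)
 \le\int_D(1+c)\,d\pi+\int_{D^c}|\varphi-w|\,d\pi\le2\epsilon.
\]
Thus $k\ge\epsilon^{-2}-1$. This excludes $k=1/\epsilon$ for every
$\epsilon\le1/2$. It also excludes $k=C/\epsilon$, for any fixed $C$, once
$\epsilon$ is small.

\end{document}
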